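# Resynchronization time of random networks of neural oscillators

Claude

*Autonomous unpublished manuscript*

## Exact results for multiple stability operators

**Abstract.** We determine how long inhibitory pulse-coupled oscillators need to recover synchrony when many stability operators, rather than one, govern their dynamics. We consider directed random networks of $N$ neurons with fixed in-degree $k\ge2$, any smooth rise function of negative curvature, and the same $k$ input strengths at every neuron. Perturbations are arbitrary, with spread at most a fixed $\rho<\min(\tau,1-\tau)$, where $\tau$ is the delay. The results concern the exact nonlinear dynamics and hold with probability tending to one as $N\to\infty$. First, all such perturbations decay exponentially, at a rate bounded below independently of $N$. Second, in the worst case the spread of firing times persists for $(1+o(1))\ln N/h$ periods and then collapses, with $h$ given by a variational formula. For equal input strengths, $h$ is expressed through entropies of the monotone regressions of the pulse weights, and we obtain the full limiting curve of the collapse. In that case $h\to0$ at strong coupling for the logarithmic Mirollo–Strogatz rise function, so stronger inhibition eventually delays recovery.

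**When several pulses reach a neuron almost simultaneously, their effects generally depend on the order of arrival. A nearly synchronous network therefore selects a new stability matrix in every cycle, according to its own firing order. Eigenvalues describe the return to synchrony for integrate-and-fire neurons, where these matrices coincide, but not for other neurons. Here we replace eigenvalues by an entropy argument that applies to any smooth rise function of negative curvature on directed random networks of fixed in-degree. After a perturbation of limited size, most neurons are back in step within a bounded number of cycles. In the worst case, the last ones need a time logarithmic in the network size, and we compute its prefactor exactly.**

## I. Introduction

How fast can spiking neurons coordinate their firing if each receives input from only a few others? Timme, Geisel and Wolf [1–3] studied this question for Mirollo–Strogatz oscillators [4] with delayed inhibition. They found that the first order dynamics near synchrony is piecewise linear, with one matrix for each rank order of the perturbation. They also showed that integrate-and-fire neurons are singled out by the coincidence of all these matrices. For that case they predicted the relaxation time from random matrix theory and discovered a speed limit set by the in-degree.

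For other rise functions, synchrony is known to be asymptotically stable on strongly connected networks [5]. Later work on its speed again used integrate-and-fire neurons [6]. The standard way to quantify a connectivity argument is to multiply weights along paths of length of order $\ln N$. This bounds the relaxation time only by a power of $N$.

The theory of a single sparse random matrix has meanwhile advanced considerably. Its second eigenvalue and spectral distribution have been determined in several ensembles [7–9]. Closest to our work, Bordenave, Caputo and Salez [10, 11] proved that random walks on sparse random digraphs mix abruptly, at time $\ln N$ divided by the average row entropy. Such a *cutoff* also follows from deterministic expansion conditions for simple random walk [12], and occurs in a nonlinear recombination model [13]. In [10, 11] the graph is revealed along the walk. That method is unavailable here, because the weights change with time and depend on the entire network through the firing order.

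We obtain a size-independent decay rate and the worst-case resynchronization time for the multi-operator dynamics on random networks of fixed in-degree. For equal input strengths we also find the shape of the transition. The main tool is a barrier function, attached to any small set of neurons, that decreases under all stability operators at once.

Sections II and III describe the model and its exact stroboscopic map, and Section IV states the results. Section V collects the properties of random networks that we use. The barrier is constructed in Section VI and applied in Sections VII–IX. Section X draws consequences for the speed limit, and Section XI concludes.

## II. Model of pulse-coupled oscillators

We use the model of [1]. Each neuron $i\in V=\{1,\dots,N\}$ has a phase that grows at unit speed. At phase 1 the neuron fires and is reset to 0. Its pulse arrives after a delay $\tau\in(0,1)$. A pulse of strength $\varepsilon'$ changes the phase $\phi$ of the receiver to $U^{-1}(U(\phi)+\varepsilon')$.

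Fix $k\ge2$. The input sets $\mathrm{Pre}(i)$ are independent, uniformly random $k$-subsets of $V\setminus\{i\}$. We number the inputs of $i$ as $j_1(i),\dots,j_k(i)$ and put $j_0(i)=i$. The numbering is arbitrary and may depend on the whole network. The $n$th input has strength $\varepsilon_n<0$, and $\varepsilon=\sum_n\varepsilon_n$. The case $\varepsilon_n=\varepsilon/k$ is called *equal strengths*.

The rise function $U$ is $C^2$, with $U'>0$, $U''<0$, $U(0)=0$ and $U(1)=1$. It is defined on an interval whose image contains $[\varepsilon,1]$. The synchronous state has period $T=\tau+1-U^{-1}(U(\tau)+\varepsilon)$.

Let neuron $i$ fire in volley $t=0,1,\dots$ at time $tT-\delta_i(t)$, with no earlier pulses in transit. For a vector $v$, write $\operatorname{osc}v=\max v-\min v$ for its spread and $\operatorname{sd}v$ for the standard deviation of its entries. Fix $0<\rho<\min(\tau,1-\tau)$ and define the worst-case spread
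$$\Delta_N(t)=\sup\{\operatorname{osc}\delta(t):\ \operatorname{osc}\delta(0)\le\rho\}.\tag{1}$$
We ask two questions. Does the relaxation time stay bounded as the network grows? When does $\Delta_N(t)$ become small?

Throughout, $\ell=\ln N$, and "with high probability" refers to $N\to\infty$ with all other parameters fixed. Constants $C$ may change from line to line. They never depend on $N$, the network, the perturbation or time. Inequalities between vectors, and scalar functions of vectors, are understood entrywise.

## III. Exact stroboscopic map: a nonlinear averaging rule

Put $\delta^{[i]}=(\delta_{j_0(i)},\dots,\delta_{j_k(i)})$. If $\operatorname{osc}\delta\le\rho$, every neuron fires before receiving a pulse of the same volley. It also receives all $k$ pulses before firing again.

Let $x=\delta^{[i]}$, and list its last $k$ entries in order of arrival, $x_{(1)}\ge\dots\ge x_{(k)}$. Let $\varepsilon_{(n)}$ be the corresponding strengths and $J_n(\phi)=U^{-1}(U(\phi)+\varepsilon_{(n)})$. The phase minus the time elapsed since $tT$ takes the successive values
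$$v_0=x_0,\qquad v_n=J_n(\tau+v_{n-1}-x_{(n)})-\tau+x_{(n)}.\tag{2}$$
Hence $\delta_i(t+1)=f(\delta^{[i]}(t))$ with $f(x)=v_k+T-1$. This is the map derived in [1].

The maps $J_n$ commute, so $f$ is continuous where the arrival order changes. For each fixed order it is $C^2$. The derivatives $J_n'=U'/(U'\circ J_n)$ stay in a compact subset of $(0,1)$. Thus $\nabla f$ is a probability vector, with entries $\prod_mJ_m'$ and $(1-J_n')\prod_{m>n}J_m'$ bounded below by some $\eta>0$. It follows that $f(0)=0$ and:

**(R1)** For all $x,x'$ there is a probability vector $p$, with all entries at least $\eta$, such that $f(x)-f(x')=p\cdot(x-x')$.

**(R2)** $f(x)=L(x)+o(|x|)$ as $x\to0$, where $L$ is positively homogeneous of degree one.

Explicitly, with $\alpha_n=U^{-1}(U(\tau)+\varepsilon_{(1)}+\dots+\varepsilon_{(n)})$,
$$L(x)=A_0x_0+\sum_{n=1}^k(A_n-A_{n-1})x_{(n)},\qquad A_n=\frac{U'(\alpha_n)}{U'(\alpha_k)}.\tag{3}$$

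We call any $f:\mathbb R^{k+1}\to\mathbb R$ with $f(0)=0$, (R1) and (R2) an *averaging rule*. The neural map, so far defined for $\operatorname{osc}x\le\rho$, extends to one by the formula $\inf_{x'}[f(x')+\max_p p\cdot(x-x')]$. Here $\operatorname{osc}x'\le\rho$, and $p$ ranges over the vectors allowed in (R1).

For any averaging rule, the map $F(\delta)_i=f(\delta^{[i]})$ preserves order, commutes with adding constants, and does not increase the spread. In particular, the neural dynamics never leaves the region where (2) applies. The first order part $L$ also satisfies (R1).

An *$\eta$-matrix* is a stochastic matrix $P$ with $P_{ij}\ge\eta$ for $j\in\mathrm{Pre}(i)\cup\{i\}$ and $P_{ij}=0$ otherwise. By (R1), every orbit of $F$, and the difference of any two orbits, evolves by some sequence of $\eta$-matrices.

## IV. Rate, time and shape of resynchronization

### A. A rate for arbitrary switching

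**Theorem 1.** *For $k\ge2$ and $\eta>0$ there are $C<\infty$ and $\lambda<1$ such that the following holds with high probability. For every sequence of $\eta$-matrices, every $\delta\in\mathbb R^V$ and every $t\ge0$,*
$$\operatorname{sd}(P_t\cdots P_1\delta)\le C\lambda^t\operatorname{osc}\delta.\tag{4}$$

Since $\operatorname{osc}v\le2\sqrt N\operatorname{sd}v$, we obtain $\Delta_N(t)\le C\sqrt N\lambda^t$. So the asymptotic relaxation time is at most $-1/\ln\lambda$, independently of $N$.

Directedness matters here. On undirected regular graphs of fixed degree, a single $\eta$-matrix with small fixed $\eta$ can have a spectral gap that is polynomially small in $N$ [14].

### B. The worst-case time

Early and late neurons behave differently. We therefore use both $f_+=f$ and the reflected rule $f_-(x)=-f(-x)$, with first order parts $L_\pm$ and network maps $F_\pm$. Define
$$h_\pm=-\max_qL_\pm(0,\ln q_1,\dots,\ln q_k),\qquad h=\min(h_+,h_-),\tag{5}$$
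where $q$ ranges over positive probability vectors. By (R1), $L_\pm(0,\ln q)\le\eta\sum_n\ln q_n$, so the maximum is attained and $h_\pm\ge\eta\ln2$. Taking $q$ uniform gives $h_\pm\le\ln k$.

**Theorem 2.** *Let $k\ge2$. For every averaging rule and every $\rho>0$, in probability,*
$$\Delta_N(t_N)\longrightarrow\begin{cases}\rho&\text{if }\limsup t_N/\ell<1/h,\\ 0&\text{if }\liminf t_N/\ell>1/h.\end{cases}$$
*In particular this holds for the networks of Section II, with $\rho<\min(\tau,1-\tau)$ and $L$ given by (3).*

### C. Equal strengths

For equal strengths the numbers $A_n$ do not depend on the arrival order. The *pulse weights*
$$w_n=\frac{A_n-A_{n-1}}{1-A_0},\qquad n=1,\dots,k,$$
form a probability vector. Let $q^+$ be the vector of increments of the least concave majorant of $n\mapsto w_1+\dots+w_n$ on $\{0,\dots,k\}$. This is the nonincreasing regression of $w$. Let $q^-$ be obtained in the same way from $(w_k,\dots,w_1)$.

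Write $H(q)=-\sum_nq_n\ln q_n$ and let $\Phi$ be the standard normal distribution function. Put
$$\sigma_\pm^2=(1-A_0)\sum_nq_n^\pm(\ln q_n^\pm)^2-h_\pm^2,\qquad c_\pm=\frac1{\sigma_\pm^2}\,\frac{d^2}{d\vartheta^2}f_\pm(0,\vartheta\ln q^\pm)\Big|_{\vartheta=0^+},$$
$$\mathcal E_c(a,\pi)=\frac1c\ln\big(1+(e^{ca}-1)\pi\big),\qquad \mathcal E_0(a,\pi)=a\pi .$$

**Theorem 3.** *For the networks of Section II with equal strengths,*
$$h_\pm=(1-A_0)H(q^\pm),\tag{6}$$
*and $\sigma_\pm>0$. If $t_N=\ell/h+y\sqrt\ell+o(\sqrt\ell)$ with $y\in\mathbb R$, then in probability*
$$\Delta_N(t_N)\longrightarrow\max_{0\le a\le\rho}\big[\mathcal E_{c_+}(a,\pi_+)+\mathcal E_{c_-}(\rho-a,\pi_-)\big].\tag{7}$$
*Here $\pi_\pm=\Phi(-yh^{3/2}/\sigma_\pm)$ if $h_\pm=h$, and $\pi_\pm=0$ otherwise.*

## V. Three properties of large random networks

A *step* leads from a neuron to one of its inputs. Let $\operatorname{dist}(i,j)$ be the least number of steps from $i$ to $j$, and $\Gamma_d(S)=\{i:\operatorname{dist}(i,S)\le d\}$. Let $E(S)$ be the number of connections with both ends in $S$.

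**Lemma 1.** *Let $K=4(k+2)$. For every $\alpha\in(0,1/2)$ there is an integer $d_0$ such that, with high probability, all nonempty $S\subset V$ satisfy:*

**(G1)** $E(S)\le|S|\big(1+K/\ln(6N/|S|)\big)$.

**(G2)** $|\Gamma_d(S)|\le2(8k)^d|S|\ln(eN/|S|)$ *for all $d\ge0$.*

**(G3)** *One of $\Gamma_{d_0}(S)$ and $\Gamma_{d_0}(V\setminus S)$ has at least $(1-\alpha)N$ elements.*

*Proof.* Write $a=|S|$. There are at most $(eN/a)^a$ sets of this size.

(G1) For $a>N/6$ the bound exceeds $ka$ and is trivial. For $a\le N/6$, let $r$ be the least integer exceeding the bound. Then $\mathbb P(E(S)\ge r)\le2^{ka}(a/N)^r$. We have $r-a\ge\max\{1,Ka/\ln(6N/a)\}$ and $\ln(N/a)\ge\frac12\ln(6N/a)$. Therefore $(a/N)^{r-a}\le(a/N)^{1/2}e^{-Ka/4}$. The total failure probability is at most $\sum_ae^{-a}(a/N)^{1/2}\to0$.

(G2) Reveal the layers $Z_d=\Gamma_d(S)\setminus\Gamma_{d-1}(S)$ in turn, with $\Gamma_{-1}(S)=\emptyset$. Given $Z_0,\dots,Z_d$, the remaining neurons have independent uniform input sets that avoid $\Gamma_{d-1}(S)$. Each has an input in $Z_d$ with probability at most $k|Z_d|/(N-1-|\Gamma_{d-1}(S)|)$. Thus $|Z_{d+1}|$ is conditionally binomial, with mean at most $k|Z_d|$.

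For $0\le u\le1$, the conditional mean of $e^{u|Z_{d+1}|}$ is therefore at most $e^{2ku|Z_d|}$. Iterating gives $\mathbb E\exp((2k)^{-d}|Z_d|)\le e^a$. With $b=a\ln(eN/a)\ge a$, we get
$$\mathbb P\big(|Z_d|>(d+3)(2k)^db\big)\le e^{-(d+2)b}.$$
The sum over all $S$ and $d\ge1$ is at most $\sum_a(a/eN)^a\to0$. Finally, $d+3\le4^d$ for $d\ge1$, and we add up the layers.

(G3) Suppose both sets have complements larger than $\alpha N$. Let $\mathcal B_d$ and $\mathcal B'_d$ be the sets reached from these complements in at most $d$ steps. For $d\le d_0$ they lie in $V\setminus S$ and $S$ respectively, so they are disjoint. For some $d<d_0$, their union grows in the next step by a set $Z$ with $|Z|\le N/d_0$.

We thus obtain disjoint sets $\mathcal B,\mathcal B'$, of densities $b,b'\ge\alpha$, whose inputs lie in $\mathcal B\cup Z$ and $\mathcal B'\cup Z$ respectively. For given sets, the first requirement has probability at most $(b+1/d_0)^{2bN}$. The second is independent of it and obeys the analogous bound.

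Take a union bound over $(\mathcal B,Z)$, over $(\mathcal B',Z)$, or over all three sets. For given $b,b'$, the probability of such a configuration is at most
$$\exp\big(N[\min\{I(b),I(b'),I(b,b')\}+o(1)]\big),$$
where $o(1)\to0$ uniformly as $d_0\to\infty$, and
$$I(b)=b\ln b-(1-b)\ln(1-b),$$
$$I(b,b')=b\ln b+b'\ln b'-(1-b-b')\ln(1-b-b').$$
On $[0,1/2]$, $I(b)$ is strictly convex and vanishes at the endpoints. Also $I(\frac12,\frac12)<0$. So the minimum is negative on the compact set $b,b'\ge\alpha$, $b+b'\le1$. Choose $d_0$ large and sum over the at most $N^2$ pairs $(b,b')$. ∎

The remaining arguments are deterministic and use only (G1)–(G3).

## VI. Replacing eigenvectors: a barrier for every small set

We would like a function $\Psi$ that is large on a given small set and satisfies $\sum_{j\in\mathrm{Pre}(i)}e^{\Psi_j}\le e^{\Psi_i}$. By (5), the first order dynamics would then lower $\Psi$ by $h_+$ in each period. Cycles and shared inputs prevent this. We therefore allow the increments of $\Psi$ to exceed this budget, provided one input pays a large penalty.

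Let $u_*=16k^2$ and $D=(u_*+\ln k+1)/\eta$. Let $\Xi\subset\mathbb R^{k+1}$ be the compact set of vectors
$$\xi_0=0,\qquad\xi_n=\max\Big\{-D,\ \ln q_n+u-\frac{2u}\eta\mathbf 1_{n=n_*}\Big\},$$
where $q$ is a probability vector, $u\in[0,u_*]$ and $n_*\in\{1,\dots,k\}$. For every averaging rule with constant $\eta$,
$$L(\xi)\le-h_+\qquad(\xi\in\Xi),\tag{8}$$
with equality only if $\xi=(0,\ln q)$ for a maximizer $q$ in (5). Indeed, if some entry equals $-D$, then (R1) gives $L(\xi)\le u_*-\eta D<-\ln k$. Otherwise it gives $L(\xi)\le L(0,\ln q)+u-2u$.

Put $\omega(z)=\ln(1+z)/z$. This function decreases to zero, and $\omega(z/C)\le C\omega(z)$ for $C\ge1$.

**Lemma 2.** *Assume (G1) and (G2). There is $C=C(k,\eta)$ with the following property. For every $s\ge0$ and every $S$ with $|S|\le Ne^{-s}$, there is $\Psi:V\to[1,\infty)$ with*
$$\Psi\ge s\ \text{ on }S,\qquad\max\Psi\le\ell+C\ln\ell,\qquad\sum_ie^{\Psi_i/2}\le CN,\tag{9}$$
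*such that for every $i$ some $\xi\in\Xi$ satisfies*
$$\Psi^{[i]}\le\Psi_i+C\omega(\Psi_i)+\xi.\tag{10}$$

The proof occupies the rest of this section.

### A. Sharing the connections

Let $\mathcal M=\{m\in[e,\infty)^V:\sum_im_i\le6N\}$. A *sharing* divides each connection $j\in\mathrm{Pre}(i)$ into a part $x_{ij}\in[0,1]$, assigned to $j$, and a part $y_{ij}=1-x_{ij}$, assigned to $i$. Put $X_j=\sum_ix_{ij}$ and $Y_i=\sum_jy_{ij}$, with sums over existing connections. The sharing is *admissible for $m\in\mathcal M$* if
$$X_i+Y_i\le1+K/\ln m_i\qquad\text{for all }i.\tag{11}$$

We use the fractional form of Hakimi's orientation theorem [15], a case of max-flow min-cut. It says that edges can be divided among their endpoints within given capacities if every vertex set spans at most as many edges as its total capacity. The function $1/\ln m$ is convex and decreasing, so every nonempty $A\subset V$ satisfies
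$$\sum_{i\in A}\frac1{\ln m_i}\ge\frac{|A|}{\ln(6N/|A|)}.$$
By (G1), every $m\in\mathcal M$ therefore has an admissible sharing.

### B. Transporting mass

For $m\in\mathcal M$ and any sharing $x$, define $\nu$ by
$$\nu_i=m_i+\sum_{j\in\mathrm{Pre}(i)}\beta_jx_{ij}\nu_j,\qquad\beta_j=\frac{1-1/(2\ln m_j)}{\max(1,X_j)}.\tag{12}$$
The $j$th column sum of this system is at most $1-1/(2\ln m_j)$. Hence it has a unique solution $\nu\ge m$, continuous in $(m,x)$. Summing over $i$ gives
$$\sum_j\frac{\nu_j}{\ln\nu_j}\le\sum_j\frac{\nu_j}{\ln m_j}\le12N.$$

Put $B=\ln(16k)$ and
$$z_i=\ln\nu_i,\qquad\bar z_i=\max_j\,[z_j-B\operatorname{dist}(i,j)].$$
Then $\bar z\ge z\ge1$, and $\bar z_j\le\bar z_i+B$ for $j\in\mathrm{Pre}(i)$.

For $r\ge1$, the size $a$ of $\{z\ge r\}$ is at most $12Nre^{-r}$. Since $a\ln(eN/a)$ increases on $[0,N]$, this implies $a\ln(eN/a)\le12Nr^2e^{-r}$. The set $\{\bar z\ge r\}$ is the union over $d$ of the sets $\Gamma_d(\{z\ge r+Bd\})$. By (G2),
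$$|\{\bar z\ge r\}|\le24Ne^{-r}\sum_{d\ge0}2^{-d}(r+Bd)^2\le CNr^2e^{-r}.$$
Summing over unit intervals in $r$ yields a constant $C_1=C_1(k)\ge1$ with
$$\sum_ie^{\bar z_i}\bar z_i^{-4}\le C_1N.\tag{13}$$

### C. A self-consistent choice

By (13), the vector
$$m_i'=e+e^s\mathbf 1_S(i)+C_1^{-1}e^{\bar z_i}\bar z_i^{-4}$$
belongs to $\mathcal M$. Send $(m,x)$ to the set of pairs $(m',x')$ with $x'$ admissible for $m$. This correspondence on a compact convex set has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we use from now on.

At the fixed point (11) holds, and
$$\ln m_i\le z_i\le\bar z_i\le\ln m_i+4\ln\bar z_i+\ln C_1.$$
In particular $\bar z_i\le C\ln m_i$. Define
$$\Psi_i=z_i+Y_i(\bar z_i-z_i+\Lambda),\qquad\Lambda=4e^B/\eta.$$
Since $0\le Y_i\le k$, we obtain
$$\bar z_i-z_i+\Lambda\le C\ln(1+\ln m_i),\qquad 0\le\Psi_i-\ln m_i\le C\ln(1+\ln m_i).\tag{14}$$
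This proves (9), because $m\in\mathcal M$ and $m\ge e^s$ on $S$.

### D. The increments

Fix $i$, abbreviate $\omega=\omega(\Psi_i)$, and put
$$R_j=\exp\big(\Psi_j-\Psi_i+\Lambda(Y_i-y_{ij})\big),\qquad j\in\mathrm{Pre}(i).$$
If $\Psi_j<\Psi_i/2$, then $R_j\le e^{k\Lambda-\Psi_i/2}\le C\omega$.

Otherwise (14) gives $\ln m_j\ge\Psi_i/C$. Admissibility at $j$ then yields $1/\beta_j\le e^{C\omega}$, and also the key inequality
$$Y_j\le y_{ij}+K/\ln m_j.$$
Together with (14) and $\bar z_j\le\bar z_i+B$, it implies
$$\Psi_j\le x_{ij}z_j+y_{ij}(\bar z_i+B+\Lambda)+C\omega.$$
On the other hand, $Y_i\ge y_{ij}$ gives
$$\Psi_i-\Lambda(Y_i-y_{ij})\ge x_{ij}z_i+y_{ij}(\bar z_i+\Lambda).$$
Subtracting and using convexity of the exponential,
$$R_j\le e^{C\omega}e^{x_{ij}(z_j-z_i)+y_{ij}B}\le e^{C\omega}\big(x_{ij}\nu_j/\nu_i+e^By_{ij}\big).$$

By (12), $\sum_j\beta_jx_{ij}\nu_j\le\nu_i$. With $u=e^BY_i\le u_*$, the two cases together give $\sum_jR_j\le e^{u+C\omega}$. Set $q_n=R_{j_n(i)}/\sum_jR_j$. Then
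$$\Psi_{j_n(i)}-\Psi_i\le\ln q_n+u+C\omega-\Lambda(Y_i-y_{ij_n(i)}).$$
The subtracted term is nonnegative. Since $k\ge2$, some index $n_*$ has $y_{ij_{n_*}(i)}\le Y_i/2$. For that index the term is at least $\Lambda Y_i/2=2u/\eta$. This proves (10). ∎

## VII. Size-independent relaxation

We prove Theorem 1 by combining a drift inequality with a contraction of the bulk, as in Harris' ergodic theorem [16]. Here the Lyapunov function depends on the perturbation.

Let $\Psi$ be as in Lemma 2, and put $W=e^{\theta\Psi}$. Applying (8) to the linear rule given by row $i$ of an $\eta$-matrix $P$, we get from (10)
$$(PW)_i\le W_i\,e^{\theta C\omega(\Psi_i)}(1-\theta\eta\ln2+C\theta^2).$$
Fix $\theta\in(0,1/4]$ so that the last factor is less than one. Separating large and bounded values of $\Psi_i$, we find $\mu<1$ and $C_2$, depending only on $k$ and $\eta$, such that
$$PW\le\mu W+C_2,\qquad\sum_iW_i^2\le CN,\qquad\mathbf 1_S\le e^{-\theta s}W.\tag{15}$$
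Since $W\ge1$, iteration gives, for all $t$ and all $\eta$-matrices,
$$0\le P_t\cdots P_1\mathbf 1_S\le Ce^{-\theta s}W.\tag{16}$$

Now fix $s\ge1$ with $e^{-\theta s}C_2\le(1-\mu)/2$. Take $d_0$ from Lemma 1 with $\alpha=e^{-s}$, and put $\gamma=\eta^{d_0}/2$. Let $\Sigma(t)\le1$ be the supremum of $\operatorname{sd}(P_t\cdots P_1\delta)$ over all $\eta$-matrices and all $\delta$ with $\operatorname{osc}\delta\le1$.

Take $0\le\delta\le1$. By (G3), after replacing $\delta$ by $1-\delta$ if necessary, the set $S=V\setminus\Gamma_{d_0}(\{\delta\le1/2\})$ has at most $Ne^{-s}$ elements. Outside $S$ we have $P_{d_0}\cdots P_1\delta\le1-\gamma$, because the diagonal entries are also at least $\eta$. Hence
$$P_{d_0}\cdots P_1\delta=b_0+v_0,\qquad0\le b_0\le1-\gamma,\qquad0\le v_0\le\gamma\mathbf 1_S\le\gamma e^{-\theta s}W.$$
By (15) we can successively split $P_{d_0+r+1}v_r=v_{r+1}+b_{r+1}$ so that
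$$0\le v_r\le\gamma e^{-\theta s}\mu^rW,\qquad0\le b_{r+1}\le\tfrac\gamma2(1-\mu)\mu^r.$$
Treating each $b_r$ as a new initial condition gives
$$\Sigma(d_0+t)\le(1-\gamma)\Sigma(t)+\frac\gamma2\sum_{r=0}^{t-1}(1-\mu)\mu^r\,\Sigma(t-r-1)+C\mu^t.$$
Choose $\lambda\in(\mu,1)$ so close to one that
$$\lambda^{-d_0}\Big(1-\gamma+\frac\gamma2\,\frac{1-\mu}{\lambda-\mu}\Big)\le1-\frac\gamma4.$$
Induction gives $\Sigma(t)\le C'\lambda^t$, with $C'=\lambda^{-d_0}\max(1,4C/\gamma)$. This proves Theorem 1. ∎

## VIII. Resynchronization time

### A. Reduction to small groups of neurons

Let $s=s_N\to\infty$ and $t_0=\lceil s/\ln(1/\lambda)\rceil$. Take $0\le\delta(0)\le\rho$, and let $\bar\delta$ be the mean of $\delta(t_0)$. By Theorem 1 and Chebyshev's inequality, $|\delta_i(t_0)-\bar\delta|\le Ce^{-s/2}$ outside a set $S$ of at most $Ne^{-s}$ neurons. With $a=\rho-\bar\delta$,
$$-(\rho-a)\mathbf 1_S-o(1)\le\delta(t_0)-\bar\delta\le a\mathbf 1_S+o(1).$$
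Since $F$ preserves order and commutes with constants,
$$\Delta_N(t_0+t)\le\sup_{a,S}\Big[\max F_+^t(a\mathbf 1_S)+\max F_-^t((\rho-a)\mathbf 1_S)\Big]+o(1).\tag{17}$$
The supremum is over $0\le a\le\rho$ and $|S|\le Ne^{-s}$.

For the converse we count heavy paths, as in the linear theory [11]. Let $q$ be a maximizer for $h_+$, and put $\xi^*=(0,\ln q)$. Fix a neuron $i$. A word $(n_1,\dots,n_r)$ describes a sequence of steps from $i$, and we give it weight $q_{n_1}\cdots q_{n_r}$. Let $\psi_j$ be the maximum of $0$ and of $\ell+\ln(\text{weight})$ over all words leading to $j$. Then
$$\psi_i=\ell,\qquad\psi^{[j]}\ge\psi_j+\xi^*\quad\text{for all }j.\tag{18}$$

Put $S_i^+=\{\psi\ge\ell^{1/4}\}$. The words contributing to this set have length at most $C\ell$, and the weights of the words of each length sum to one. Thus $|S_i^+|\le C\ell Ne^{-\ell^{1/4}}=o(N)$. Define $S_i^-$ in the same way from $f_-$.

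Let $W^{i,\pm}$ be the functions (15) for these sets, with $s=\ell^{1/4}/2$. Averaging over all pairs gives a pair $(i,j)$ with $W^{i,+}_j+W^{j,-}_i\le C$. The perturbation
$$\delta=a\mathbf 1_{S_i^+}-(\rho-a)\mathbf 1_{S_j^-}$$
has spread at most $\rho$. Apply (16) to differences of orbits. The second term changes the orbit at $i$ by $o(1)$, and the first changes it at $j$ by $o(1)$, uniformly in time. Therefore
$$\Delta_N(t)\ge F_+^t(a\mathbf 1_{S_i^+})_i+F_-^t((\rho-a)\mathbf 1_{S_j^-})_j-o(1).\tag{19}$$

By (17) and (19), it remains to study $F_+^t(a\mathbf 1_S)$. All estimates below apply equally to $F_-$.

### B. Upper bound

We use comparison functions of small slope, so that (R2) applies although $\rho$ is not small. Fix $0<h'<h''<h_+$. By (R2) and (8), for sufficiently small fixed $\vartheta>0$,
$$f(ve^{\vartheta\xi})=v\big(1+\vartheta L(\xi)+o(\vartheta)\big)\le ve^{-\vartheta h''}\tag{20}$$
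for all $v\in[0,2\rho]$ and $\xi\in\Xi$.

For $|S|\le Ne^{-s}$, take $\Psi$ from Lemma 2 and put $\chi_t=\rho e^{\vartheta(\Psi-s-h't)}$. We claim that
$$\min(\rho,F(\chi_t))\le\chi_{t+1}+Ce^{-\vartheta(s+h't)}.$$
At a neuron $i$ with $\chi_{t+1}(i)\ge\rho$ there is nothing to prove. Otherwise $v=\chi_t(i)e^{\vartheta C\omega(\Psi_i)}$ is at most $2\rho$, if $\vartheta$ is small. Then (10) and (20) give $F(\chi_t)_i\le ve^{-\vartheta h''}$. This is at most $\chi_{t+1}(i)$ when $C\omega(\Psi_i)\le h''-h'$. In the remaining case $\Psi_i$ is bounded, so $v\le Ce^{-\vartheta(s+h't)}$. The claim follows.

The orbit of $\rho\mathbf 1_S$ starts below $\chi_0$ and never exceeds $\rho$. By induction,
$$F^t(\rho\mathbf 1_S)\le\chi_t+Ce^{-\vartheta s}.$$
Take $s=\sqrt\ell$. By (9), the right side tends uniformly to zero if $\liminf t/\ell>1/h'$. Since $t_0=o(\ell)$, inequality (17) proves the second case of Theorem 2.

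### C. Lower bound

Now fix $h'>h_+$. For sufficiently small $\vartheta>0$ and all $v\in[0,\rho]$, (R2) gives
$$f(-ve^{-\vartheta\xi^*})=-v\big(1+\vartheta h_++o(\vartheta)\big)\ge-ve^{\vartheta h'}.$$
Put $\chi_t=\rho e^{-\vartheta(\psi-\ell^{1/4}-h't)}$. We claim that $F^t(\rho\mathbf 1_{S_i^+})\ge\rho-\chi_t$ for all $t$.

This holds at $t=0$. Where $\chi_{t+1}\ge\rho$, the induction step follows from nonnegativity of the orbit. Elsewhere it follows from (18) and the last display.

At the neuron $i$ we have $\chi_t(i)\to0$ if $\limsup t/\ell<1/h'$. Use (19) with $a=\rho$ if $h=h_+$, and with $a=0$ otherwise. This completes the proof of Theorem 2. ∎

## IX. Equal strengths: entropy and shape of the transition

### A. The entropy

The rule is now symmetric in its $k$ inputs, so we may take $q_1\ge\dots\ge q_k$ in (5). We must then maximize $\sum_nw_n\ln q_n$. This is Grenander's problem of fitting a monotone distribution [17].

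The partial sums of $q^+$ dominate those of $w$. Summation by parts and Gibbs' inequality give
$$\sum_nw_n\ln q_n\le\sum_nq_n^+\ln q_n\le-H(q^+).$$
The second inequality is strict unless $q=q^+$. On each maximal block where $q^+$ is constant, $w$ and $q^+$ have equal sums. So the first inequality is an equality at $q=q^+$.

This proves (6) and shows that the maximizer is unique up to permutation. Reflection of the rule reverses the weights, which gives $q^-$.

The number $\sigma_\pm^2$ is the variance of a variable equal to $0$ with probability $A_0$ and to $\ln q_n^\pm$ with probability $(1-A_0)q_n^\pm$. Hence it is positive.

### B. A travelling front

We compare the dynamics with a smooth solution of a limiting equation, a standard device for monotone schemes [18]. Write $\sigma=\sigma_+$, $c=c_+$ and $\xi^*=(0,\ln q^+)$.

By (2), $f(x)=L(x)+Q(x)+o(|x|^2)$, where $Q$ is continuous, symmetric in the inputs, and quadratic for each fixed order. Put $M(\xi)=(1-A_0)\sum_nw_n\xi_{(n)}^2$. The block property and the definition of $c$ give
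$$L(\xi^*)=-h_+,\qquad M(\xi^*)=\sigma^2+h_+^2,\qquad Q(\xi^*)=c\sigma^2/2.$$

Fix $a\in(0,\rho]$ and a small $\zeta>0$, and define
$$G(x,r)=\mathcal E_c\Big(a,\Phi\Big(\frac{x}{\sigma\sqrt{r+\zeta^4}}\Big)\Big),\qquad g_t(z)=G\Big(\frac{z-h_+t}{\sqrt\ell}-\zeta,\ \frac t\ell\Big).$$
By the Cole–Hopf transformation,
$$G_r=\tfrac12\sigma^2(G_{xx}+cG_x^2).\tag{21}$$
We have $G_x>0$. For bounded $r\ge0$, the derivatives of $G$ of orders one to three are bounded and have Gaussian decay in $|x|$. The quantity $\kappa=\max\{a-G(\zeta,0),\,G(-\zeta,0)\}$ tends to zero with $\zeta$.

Since $g_t$ is increasing, the entries of $g_t(z+\xi)$ have the same order as those of $\xi$. Taylor's formula and (21) therefore give
$$\begin{aligned}f(g_t(z+\xi))-g_{t+1}(z)={}&\frac{G_x}{\sqrt\ell}\big(L(\xi)+h_+\big)\\&+\frac1\ell\Big[\tfrac12G_{xx}\big(M(\xi)-M(\xi^*)\big)+G_x^2\big(Q(\xi)-Q(\xi^*)\big)\Big]+o(1/\ell).\end{aligned}\tag{22}$$
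For fixed $a$ and $\zeta$, this is uniform in $z\in\mathbb R$, in $0\le t\le2\ell/h$, and in bounded $\xi$ with $\xi_0=0$.

For $\xi=\xi^*$ the right side is $o(1/\ell)$. For all $\xi\in\Xi$ it is bounded *above* by $o(1/\ell)$. To see this, note that the square bracket is arbitrarily small if $|x|$ is large or if $\xi$ is close to a permutation of $\xi^*$. On the remaining compact set, (8) shows that $G_x(L+h_+)$ is negative and bounded away from zero. There the first term dominates.

### C. Comparison from both sides

Initially $a\mathbf 1_{S_i^+}\ge g_0(\psi)-\kappa-o(1)$. Iterating (18) and (22) yields
$$F^t(a\mathbf 1_{S_i^+})_i\ge g_t(\ell)-\kappa-o(1).\tag{23}$$

For the upper bound take $s=2\zeta\sqrt\ell$, a set with $|S|\le Ne^{-s}$, and its barrier $\Psi$. Then $a\mathbf 1_S\le g_0(\Psi)+\kappa$. By (10) and (22),
$$F(g_t(\Psi))\le g_{t+1}(\Psi)+e_{t+1}+o(1/\ell),\qquad e_t=\sup_{z\ge1}\big[g_t(z+C\omega(z))-g_t(z)\big].$$
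We bound the last bracket in four ranges, using $g_t'=O(\ell^{-1/2})$.

- For $t\ge\ell^{0.6}$ and $z\ge\ell^{0.55}$, it is $O(\ell^{-1.05}\ln\ell)$.
- For $t\ge\ell^{0.6}$ and $z<\ell^{0.55}$, Gaussian decay makes it smaller than any power of $1/\ell$.
- For $t<\ell^{0.6}$ and $z\ge\ell^{0.2}$, it is $O(\ell^{-0.7}\ln\ell)$.
- For $t<\ell^{0.6}$ and $z<\ell^{0.2}$, it is at most $C\ell^{-1/2}G_x(-\zeta-h_+t/\sqrt\ell,\,0)+O(\ell^{-0.8})$, with $C$ independent of $\zeta$.

When we sum over $t\le2\ell/h$, only the main term of the last range survives. It forms a Riemann sum with limit $CG(-\zeta,0)/h_+$. Using (9), we obtain
$$\max F^t(a\mathbf 1_S)\le g_t(\ell+C\ln\ell)+C\kappa+o(1),\tag{24}$$
again with $C$ independent of $\zeta$.

Apply (23) at time $t_N$ and (24) at time $t_N-t_0$, where $t_0\le C\zeta\sqrt\ell+1$. Let $N\to\infty$ and then $\zeta\to0$. Both right sides tend to $\mathcal E_{c_+}(a,\pi_+)$, because
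$$\Phi\Big(\frac{\ell-h_+t_N}{\sigma_+\sqrt{t_N}}\Big)\longrightarrow\pi_+.$$
The left sides are 1-Lipschitz in $a$ and vanish at $a=0$, so the limiting bounds hold uniformly for $a\in[0,\rho]$. Inserting them and their reflected versions into (17) and (19) proves (7), and hence Theorem 3. ∎

## X. Speed limit and optimal coupling

Taking $q$ uniform in (5) gives $h\le(1-A_0)\ln k<\ln k$ for all the networks of Section II. The worst-case recovery therefore takes more than $\ln N/\ln k$ periods with high probability, for any fixed rise function and coupling. This is a counterpart of the speed limit of [1, 3] that does not require a single stability matrix.

For the rest of this section we assume equal strengths.

*Integrate-and-fire neurons.* For $U(\phi)=I(1-e^{-T_{\rm IF}\phi})$ the weights are uniform, so $h=(1-A_0)\ln k$. Equation (2) is then linear in the variables $e^{-T_{\rm IF}\delta_i}$, and $c_\pm=\mp T_{\rm IF}$. This change of variables accounts exactly for the logarithm in (7). Theorem 3 shows that the same functional form holds for the other rise functions.

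*The network can be faster than each of its operators.* A single stability matrix is the linear rule $A_0x_0+(1-A_0)\sum_nw_nx_n$, with the inputs numbered according to a fixed rank order. By Theorem 2, iterating any one such matrix gives the time $\ln N/[(1-A_0)H(w)]$. On the other hand,
$$H(q^+)=-\sum_nw_n\ln q_n^+\ge H(w),$$
with equality only if $w$ is nonincreasing. The reflected statement holds for $q^-$. So whenever $w$ is not monotone, the true worst-case time is strictly shorter than that of every individual stability matrix.

For example, the weights $w=(0.1,0.8,0.1)$ give $q^\pm=(0.45,0.45,0.1)$. The entropy rises from $0.64$ to $0.95$.

*Stronger inhibition can be slower.* Consider the logarithmic rise function of [4],
$$U(\phi)=b^{-1}\ln\big(1+(e^b-1)\phi\big),\qquad b>0.$$
With $\beta=b|\varepsilon|$, equation (3) gives $A_n=e^{-\beta(1-n/k)}$. Hence $w_n\propto e^{\beta n/k}$ is monotone, and
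$$h=(1-e^{-\beta})H(w),\qquad h\sim\frac\beta k\,e^{-\beta/k}\quad(\beta\to\infty).$$
Thus $h$ vanishes at both weak and strong coupling, and is largest at a finite strength. At strong coupling each neuron is timed almost entirely by its last input. The prefactor $1/h$, obtained by letting $N\to\infty$ first, then grows exponentially with $|\varepsilon|$.

## XI. Conclusion

On directed random networks of fixed in-degree $k\ge2$, the multiplicity of stability operators does not prevent an exact theory of recovery from perturbations of spread $\rho<\min(\tau,1-\tau)$. The standard deviation of the firing times decays on a time scale bounded independently of network size. The worst-case spread collapses after $\ln N/h$ periods. For equal strengths, the monotone regressions of the pulse weights determine $h$, and (7) gives the shape of the collapse.

Theorems 1 and 2 use only (R1), (R2) and (G1)–(G3). They therefore also cover other averaging dynamics on these networks, such as ordered weighted averages with positive weights. Theorem 1 further covers consensus with adversarially varying weights that are bounded below.

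We have bounded the asymptotic exponential rate but have not determined its value when the operators differ. That question remains open, as does the value of the prefactor for networks with unequal in-degrees.
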